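# Minimum Coherence of Vandermonde Sensing Matrices for Sparsity Order Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** Semper, Römer, Hotz and Del Galdo estimate the sparsity order from one measurement vector by cutting it into blocks. Overlapping blocks force a Vandermonde factor into the $m\times N$ sensing matrix, and they reduce its coherence by placing the nodes on two reciprocal circles. We show how far this can be improved with arbitrary complex nodes.

If the block advance $p$ divides $m$, the coherence is at least $c(1-m/N)/\sqrt p$. For $N\ge 2m$, the sparsity that can be both estimated and certified by coherence is then $O(m^{1/3})$, whereas non-overlapping blocks can reach order $m^{1/2}$.

For $n\times N$ Vandermonde matrices with $n$ large, $N$ even and $0<N-n\le n^{2/3}$, we find the exact minimum coherence outside a window of bounded width around $N=n+\sqrt n$. The two-circle design is the unique optimum below this window, and it is not optimal for any even $N$ above it. We also determine the maximal number of columns asymptotically, both for small coherence and for coherence close to one.

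## I. Introduction

Compressive sensing acquires a $K$-sparse vector in $\mathbb C^N$ through $m<N$ linear measurements. The sparsity order $K$ governs how many measurements are needed and when a greedy decoder should stop, but it is seldom known in advance. Semper et al. [1] showed that $K$ can be read off a single measurement vector, as the rank of a matrix formed from its blocks.

Overlapping blocks allow larger values of $K$. However, they require a Vandermonde factor in the sensing matrix, which raises its coherence. The remedy proposed in [1] alternates the Vandermonde nodes between two circles of reciprocal radii. This leaves two questions. How much coherence does overlap have to cost, and is the two-circle design the best possible?

### A. Related Work

The Welch bound [2] states that every $n\times N$ matrix has coherence at least $\sqrt{(N-n)/(n(N-1))}$. Its refinements, such as the Levenshtein and Bukh–Cox bounds surveyed in [3], also apply to all matrices and do not use the Vandermonde structure.

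Alexeev, Cahill and Mixon [4, Theorem 3] proved that equally spaced nodes are optimal among equal-norm tight Vandermonde matrices with $N\ge2n$. The nodes of such matrices lie on the unit circle. Aubel and Bölcskei [5] allow nodes in the unit disc, but study singular values of tall matrices. The coherence bounds in [1] concern only the output of the algorithm given there. We know of no earlier optimality result for the coherence with unrestricted nodes and general $n$.

Hexagonal packings are known to be asymptotically optimal on any fixed surface [6], [7]. Our result for coherence near one applies this principle uniformly in $n$. One of our constructions borrows the idea of tensoring a frame with mutually unbiased systems, which appears in [8].

### B. Contributions

First, we bound the coherence of every overlapping design with $p\mid m$ from below (Theorem III.1). When $p\mid N$, the bound is sharp up to a factor $O(\sqrt{\log N})$. It is sharp up to a constant if, in addition, $p$ is a prime power and $N\le p(p+1)$. This quantifies the trade-off described in [1, Remark 1].

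Second, we treat pure Vandermonde matrices with $n$ large and $N$ even (Theorem III.3). The two-circle design is the global optimum for $N-n\le\sqrt n-C_*$, and it is never optimal for $N-n\ge\sqrt n+C_*$. From there up to $N-n=n^{2/3}$, an optimal design places two nodes at $0$ and $\infty$ and the others on two circles.

Third, we show that the largest number of columns with coherence at most $\mu$ is
$$n\Big(1+\mu+\big(\pi+\tfrac{\pi^2}{6}\big)\mu^3+O(\mu^4)\Big)+O(1)$$
for small $\mu$ and large $n$ (Theorem III.2). As $\mu\to1$, it is
$$\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)\frac{n-1}{1-\mu^2},$$
uniformly in $n\ge2$ (Theorem III.4). Two circles provide at most $2\pi n/\sqrt{1-\mu^2}$ columns, so in this regime the optimal redundancy $N/n$ is at least of the order of the square of theirs.

### C. Notation

The coherence $\mu(\mathbf A)$ is the largest modulus of an inner product between two different normalized columns of $\mathbf A$. The symbol $\diamond$ denotes the column-wise Kronecker product. The letters $c,C$ and the symbols $O(\cdot)$ and $\asymp$ refer to positive absolute constants, unless a subscript indicates a dependence.

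## II. Sparsity Order Estimation and Coherence

### A. Data Model Setup

The measurement $\mathbf b=\mathbf A\mathbf s\in\mathbb C^m$ is cut into $k\ge2$ blocks of length $\ell$ that advance by $p$ samples, so $\ell+p(k-1)=m$. The blocks overlap if $p<\ell$. We assume throughout that $m=np$ for an integer $n\ge2$.

By [1, Theorem II.2], the $\ell\times k$ matrix of overlapping blocks reveals every sparsity order up to $K\le\min(k,\ell)$ as its rank exactly when:

- $\mathbf A=\mathbf V\diamond\boldsymbol\Psi$, with $\mathbf V\in\mathbb C^{n\times N}$ Vandermonde and $\boldsymbol\Psi\in\mathbb C^{p\times N}$;
- the first $\ell$ rows of $\mathbf A$ and the first $k$ rows of $\mathbf V$ have Kruskal rank at least $K$.

Without overlap, any two factors of Kruskal rank at least $K$ may be used [1, Theorem II.1]. Recovery is certified in [1] by the standard condition
$$K<\tfrac12\big(1+1/\mu(\mathbf A)\big).\tag{1}$$

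The columns of $\mathbf V$ are $\mathbf v(z)=(1,z,\dots,z^{n-1})^{\mathrm T}$, and we call $z$ a *node*. We also allow $\mathbf v(\infty)=\mathbf e_n$. The function
$$\lambda(z,w)=\frac{|\langle \mathbf v(z),\mathbf v(w)\rangle|^2}{\|\mathbf v(z)\|^2\|\mathbf v(w)\|^2}$$
is continuous on pairs of points of the Riemann sphere. Excluding $0$ and $\infty$ therefore changes no infimum below.

We write $\mu^*(n,N)$ for the least coherence of $N$ nodes, and $M(n,\mu)$ for the largest number of nodes with coherence at most $\mu$.

### B. Inner products of Vandermonde columns

Write $z=\exp(2i(x+iy)/n)$. We call $x\in\mathbb R/\pi n\mathbb Z$ the *position* and $y$ the *height* of $z$. The nodes $0$ and $\infty$ have heights $\pm\infty$ and any position, and estimates extend to them by continuity. With $\omega_j=(2j-n+1)/n\in(-1,1)$, define
$$D(w)=\frac1n\sum_{j=0}^{n-1}e^{i\omega_jw}=\frac{\sin w}{n\sin(w/n)},$$
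$$F(d,u)=|D(d+iu)|^2=\frac{\sin^2d+\sinh^2u}{n^2\big(\sin^2(d/n)+\sinh^2(u/n)\big)},$$
$$h(y)=D(2iy),\qquad \tau(y)=\frac{h(y/2)^2}{h(y)}=\frac{\tanh y}{n\tanh(y/n)}.$$

The sum shows that $h$ is even and log-convex, with $1\le h(y)\le\cosh2y$ and $|(\log h)'|\le2$. Hence $\tau$ decreases from $1$ to $1/n$ on $[0,\infty]$. The sum also shows that $D$ decreases strictly on $[0,\pi]$. Finally,
$$\tau(y)\ge\frac1{1+y}\quad(y\ge0),\qquad D(w)\ge\frac{\sin w}{w}\ge1-\frac w\pi\quad(0\le w\le\pi).\tag{2}$$

Let $\operatorname{dist}$ be the hyperbolic distance of curvature $-1$ in the unit disc, and put
$$\lambda_\infty(z,w)=\frac{(1-|z|^2)(1-|w|^2)}{|1-z\bar w|^2}=\cosh^{-2}\big(\operatorname{dist}(z,w)/2\big).$$
A node of height $y>0$ lies at distance $R$ from $0$, where $e^R=\coth(y/n)$. For two points with such radii $R_1,R_2$ and angular separation $\theta$,
$$\sinh^2\frac{\operatorname{dist}}2=\sinh^2\frac{R_1-R_2}2+\sinh R_1\sinh R_2\sin^2\frac\theta2.\tag{3}$$

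Part i) of the next lemma is the formula of [1, Theorem III.1] in these coordinates.

**Lemma II.1.** *Let two nodes $z,w$ have coordinates $(x,y)$ and $(x',y')$. Put $d=x-x'$ and $u=y+y'$.*

*i) $\lambda=F(d,u)/(h(y)h(y'))$. In particular, $\lambda$ is unchanged when both heights change sign.*

*ii) Let $y\ge|y'|$. If $y'\le0$, then $\lambda\le\tau(y)$. If $u>0$, then*
$$\lambda\ge e^{-4\max(0,-y')}\,\tau(y)\,\frac{u^2}{u^2+d^2}.$$

*iii) If $|z|,|w|<1$, then $\lambda=\lambda_\infty(z,w)/\lambda_\infty(z^n,w^n)\ge\lambda_\infty(z,w)$.*

*iv) Let $N>n$ and $a=\pi n/N$. Then $|D(ja)|\le D(a)\le\min\{1,(N-n)/n\}$ for $1\le j<N$. The first inequality is strict if $N\ge n+2$ and $2\le j\le N-2$.*

*Proof.* Parts i) and iii) follow by summing geometric series.

For ii), the triangle inequality gives $F(d,u)\le F(0,u)=h(u/2)^2$. The closed form of $F$ gives $F(d,u)\ge F(0,u)\,u^2/(u^2+d^2)$. The function
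$$y'\mapsto\log\frac{h((y+y')/2)^2}{h(y)h(y')}$$
equals $\log\tau(y)$ at $y'=0$. By log-convexity, its derivative lies in $[0,4]$ for $y'\le y$. Both claims follow.

For iv), let $q=\min(n,N-n)$ and $\theta=\pi/N$. Then $n|D(ja)|=|\sin qj\theta|/\sin j\theta\le q$. The case $q=1$ is clear, so let $q\ge2$ and, by symmetry, $2\le j\le N/2$. The function $\sin q\varphi/\sin\varphi$ decreases strictly on $(0,\pi/q]$, which settles the case $j\theta\le\pi/q$. Otherwise, since $q\theta\le\pi/2$,
$$n|D(ja)|\le\frac1{\sin(\pi/q)}\le\frac q2<\frac{2q}\pi\le\frac{\sin q\theta}{\sin\theta}.\qquad\blacksquare$$

For even $N>n$ and $t\ge0$, the *two-circle design* $T(N,t)$ of [1, Algorithm III.1] has the nodes $(ja,(-1)^jt)$ for $0\le j<N$, where $a=\pi n/N$. Its radii are $e^{\mp2t/n}$. Let $\mu_{\rm tc}(n,N)$ be its least coherence over $t$. This minimum exists because the coherence tends to $1$ as $t\to\infty$.

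**Lemma II.2.** *The squared coherence of $T(N,t)$ is $B/h(t)^2$, where $B=\max\{D(a)^2,F(2a,2t)\}$. If $N\ge n+2$, every pair at cyclic index distance at least three has a strictly smaller value of $\lambda$.*

*Proof.* At index distance $j\le N/2$, the quantity $\lambda h(t)^2$ equals $D(ja)^2$ for odd $j$ and $F(ja,2t)$ for even $j$. Lemma II.1 iv) covers odd $j$.

Put $f_j=\sin^2ja-Bn^2\sin^2(ja/n)$. The inequality $F(ja,2t)\le B$, or its strict form, compares $f_j$ with a number independent of $j$. It holds for $j=2$. For $2\le j<N/2$,
$$f_{j+1}-f_j=n^2\sin\frac an\,\sin\frac{(2j+1)a}n\,\big[D(a)D((2j+1)a)-B\big]\le0 .$$
This is strict for $j=2$ when $N\ge\max(8,n+2)$. Even distances $j\ge4$ occur only for $N\ge8$. ∎

## III. Sensing Matrix Design

### A. Khatri-Rao products with a Vandermonde factor

At fixed redundancy $N/m$, the Welch bound decays like $m^{-1/2}$. With overlapping blocks, only the $p$ rows of $\boldsymbol\Psi$ contribute to this decay.

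**Theorem III.1.** *Let $\mathbf A=\mathbf V\diamond\boldsymbol\Psi$ have $m=np$ rows and $N>m$ nonzero columns, with arbitrary nodes.*

*i) $\mu(\mathbf A)\ge c\,(1-m/N)/\sqrt p$.*

*ii) If $N>2m$, then $\mu(\mathbf A)\ge\big(1-\sqrt{2m/N}\big)^{3/2}/\sqrt p$.*

*iii) Conversely, if $p\mid N$, some such matrix has $\mu(\mathbf A)\le C(1-m/N)\sqrt{(\log N)/p}$. If also $p$ is a prime power and $N\le p(p+1)$, some such matrix has $\mu(\mathbf A)\le\min\{1,N/m-1\}/\sqrt p$.*

*Proof.* Normalize the columns $\mathbf a_i$ and $\boldsymbol\psi_i$, so that
$$|\langle\mathbf a_i,\mathbf a_j\rangle|^2=\lambda(z_i,z_j)\,|\langle\boldsymbol\psi_i,\boldsymbol\psi_j\rangle|^2.$$
Put $\mu=\mu(\mathbf A)$ and $\kappa=\mu\sqrt p$. We use Welch's trace inequality: for $q$ unit vectors in $\mathbb C^p$, the squared moduli of all $q^2$ inner products sum to at least $q^2/p$.

i) We may assume $\kappa\le1/2$. Let $\hat z=z$ if $|z|\le1$ and $\hat z=1/\bar z$ otherwise, and let $\delta_z=1-|\hat z|+1/n$. In the closed unit disc,
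$$\|\mathbf v(z)\|^2\asymp\sum_{j<n}|z|^j\asymp\delta_z^{-1},\qquad\|\mathbf v'(z)\|^2\le C\delta_z^{-3}.\tag{4}$$
Outside the disc, $\mathbf v(z)$ is proportional to the reversed conjugate of $\mathbf v(\hat z)$. So the relevant inner products are $\sum_j(\hat z\overline{\hat w})^j$ and $\sum_j\hat z^j\hat w^{n-1-j}$. Each has modulus at most $2/|\hat z-\hat w|$, and at most $C/\min(\delta_z,\delta_w)$. Since $|\delta_z-\delta_w|\le|\hat z-\hat w|$,
$$\lambda(z,w)\le\frac{C\,\delta_z\delta_w}{(|\hat z-\hat w|+\delta_z+\delta_w)^2}.\tag{5}$$

Split the closed disc into the layers $2^l/n\le\delta_z<2^{l+1}/n$, $l\ge0$. Cut layer $l$ into cells by a square grid of mesh $c_02^l/n$, and reflect the cells to partition the exterior. Layer $l$ lies within $2^{l+1}/n$ of the unit circle. It therefore has $O(n2^{-l})$ cells, and a disc of radius $j2^l/n$ with $j\ge1$ meets $O(j)$ of them. In total there are $O(n)$ cells. For a small constant $c_0$, (4) gives $\lambda\ge1/2$ within each cell.

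Suppose a cell carries $q$ columns, and let $\mathbf S$ be the sum of their matrices $\boldsymbol\psi_i\boldsymbol\psi_i^{\mathrm H}$. Then
$$q^2/p\le\|\mathbf S\|_F^2\le q+2\mu^2q^2\le q+q^2/(2p).$$
Hence $q\le2p$ and $\|\mathbf S\|_F^2\le4p$.

Now take two cells, possibly equal, and let $\Lambda$ be the supremum of $\lambda$ between them. Their contribution to $\sum_{i\ne j}|\langle\mathbf a_i,\mathbf a_j\rangle|^2$ is at most
$$\min\{4p^2\mu^2,\ \Lambda\operatorname{tr}(\mathbf S\mathbf S')\}\le4p\min\{\kappa^2,\Lambda\}.$$
Fix a cell in layer $l$, and order the cells of a layer $l'\ge l$ by their distance from it after reflection into the disc. By (5), the $j$th has $\Lambda\le C2^{l-l'}/j^2$. Since $\sum_{j\ge1}\min\{\kappa^2,b^2/j^2\}\le2\kappa b$ for $b>0$, layer $l'$ contributes $O(p\kappa2^{(l-l')/2})$.

Summing over $l'\ge l$ and over the $O(n)$ cells, and using symmetry, we obtain
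$$N^2/m\le\sum_{i,j}|\langle\mathbf a_i,\mathbf a_j\rangle|^2\le N+C\kappa m .$$
This proves i).

ii) The angle $\arccos\sqrt\lambda$ is a metric on the nodes. The measure $\sigma$ with Lebesgue density $\frac14\nabla^2\log\|\mathbf v\|^2$ has total mass $\pi(n-1)$ by Green's formula. We claim that every ball $\Omega$ of radius $\alpha<\pi/2$ has $\sigma(\Omega)\ge\pi\sin^2\alpha$.

After a unitary change of coordinates, $\mathbf v$ is proportional to $(1,\mathbf u)$, where $\mathbf u$ vanishes at the centre and $\Omega=\{\|\mathbf u\|<\tan\alpha\}$. Lelong's inequality [9] says that a closed complex analytic curve through the centre of a Euclidean ball of radius $R$ has area at least $\pi R^2$ in that ball. Thus $\frac14\int_\Omega\nabla^2\|\mathbf u\|^2\ge\pi\tan^2\alpha$. On $\partial\Omega$, the normal derivative of $\log(1+\|\mathbf u\|^2)$ is $\cos^2\alpha$ times that of $\|\mathbf u\|^2$. Green's formula gives the claim.

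Let $s=\sqrt{2m/N}$, and choose $\alpha<\pi/4$ with $\sin^2\alpha=s/2$. Some point lies in $q\ge Ns/(2n)=p/s$ of the $N$ balls around the nodes. These $q$ nodes have pairwise $\lambda\ge\cos^22\alpha=(1-s)^2$. The trace inequality gives $q^2/p\le q+q^2\mu^2/(1-s)^2$, so $p\mu^2\ge(1-s)^3$.

iii) Use each $(N/p)$th root of unity $p$ times, and attach an orthonormal basis of $\mathbb C^p$ to it. Columns with the same node are orthogonal. For different nodes, Lemma II.1 iv) gives
$$\sqrt\lambda\le\min\{1,N/m-1\}\le2(1-m/N).$$
If $p$ is a prime power, there are $p+1$ orthonormal bases whose cross inner products all have modulus $p^{-1/2}$ [10]. For general $p$, take independent Haar-distributed bases. A squared cross inner product exceeds $t<1$ with probability $(1-t)^{p-1}$, and a union bound finishes the proof. ∎

Parts ii) and iii) show that the optimal coherence is $(1+o(1))/\sqrt p$ when $N/m\to\infty$ within the prime-power range of iii).

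For $p=1$, the balls in the proof of ii) are disjoint when $\cos2\alpha=\mu$. This gives $\mu^*(n,N)\ge1-2(n-1)/N$. At the size $96\times512$ simulated in [1], this bound exceeds $0.62$, while the Welch bound is about $0.092$.

**Corollary III.1.** *Let the blocks overlap, $p\mid m$ and $N\ge2m$. If all sparsity orders up to $K$ can be estimated and (1) holds, then $K\le Cm^{1/3}$. For $N=2m$ and infinitely many $m$, this order is attained. For $N=2m$ and square $m$, non-overlapping blocks attain order $m^{1/2}$.*

*Proof.* We have $K\le k\le m/p$. By (1) and Theorem III.1 i), also $K\le C\sqrt p$. Hence $K^3\le Cm$.

For attainment, apply Theorem III.1 iii) with $p$ a large prime, $n=\lfloor\sqrt p\rfloor$, $\ell=2p$ and $k=n-1$. Without overlap, take $m=q^2$, $k=\ell=q$ and $\mathbf A=[\mathbf I\otimes\mathbf I,\ \mathbf F\otimes\mathbf F]$, where $\mathbf F$ is the unitary $q\times q$ Fourier matrix. Its coherence is $1/q$. In both cases, an arbitrarily small generic perturbation of the nodes and the unstructured factors supplies the required Kruskal ranks. ∎

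### B. Coherence minimization for Vandermonde matrices at low redundancy

From now on $p=1$. In this subsection and the next, $n\ge n_0$ and $0<\mu\le\mu_0$, where $n_0$ is a large and $\mu_0$ a small absolute constant. Define $a_\mu\in(0,\pi)$ by $D(a_\mu)=\mu$. By (2), $\pi-a_\mu\le\pi\mu$.

The function $D$ has simple zeros at $\pi$ and $2\pi$, with $|D'|\ge1/(2\pi)$. Its derivatives are bounded on $|\operatorname{Im}w|\le1$, uniformly in $n$. Hence $F$ is uniformly strongly convex on discs of fixed radius around $(\pi,0)$ and $(2\pi,0)$. Since $F$ is even in $u$, any points $(d,u)$ and $(d_0,0)$ in the same disc satisfy
$$F(d,u)\ge D(d_0)^2+\partial_dF(d_0,0)(d-d_0)+c\big((d-d_0)^2+u^2\big).\tag{6}$$
Moreover, $\partial_dF(d_0,0)\le0$ when $d_0$ lies to the left of the centre.

Call a node *deep* if $\tau(|y|)\le\mu^2(1+125\mu)$. We count the deep nodes and the other nodes separately.

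**Lemma III.1.** *Let three nodes, none deep, have coherence at most $\mu$ and positions $x_0\le x_1\le x_2$.*

*i) If $x_2-x_0\le7$, then all heights satisfy $|y_i|\le60\mu$, and both gaps $g_i=x_i-x_{i-1}$ are at least $\pi-C\mu$.*

*ii) In all cases, $x_2-x_0\ge2a_\mu-C\mu^5$.*

*Proof.* i) Suppose that the absolute height $Y$ of one of the nodes satisfies
$$\mu^2\ge e^{-120\mu}\,\tau(Y)\,\frac{Y^2}{Y^2+196}.\tag{7}$$
If $Y>1$, then (2) forces $Y\ge c\mu^{-2}$. Then (7) gives $\tau(Y)\le\mu^2e^{120\mu}(1+C\mu^4)$, so the node is deep, a contradiction. Hence $Y\le1$, and (2) and (7) give $Y\le30\mu$.

Two of the three heights have the same weak sign. By Lemma II.1 ii), the larger of their absolute values satisfies (7), so both are at most $30\mu$. Suppose the third absolute height $Y$ exceeds $60\mu$. Pairing this node with either of the others gives $|u|\ge Y/2$, so (7) holds again, a contradiction.

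Now $F(g_i,y_{i-1}+y_i)=O(\mu^2)$ and all heights are $O(\mu)$, so $|D(g_i)|=O(\mu)$. By (2), $g_i\ge\pi-C\mu$.

ii) We may assume $g_1+g_2\le2a_\mu$. Then $g_i=\pi+O(\mu)$ by i). Let $Y=\max_i|y_i|$, so that $F\le\mu^2(1+CY^2)$ for each of the three pairs.

Add (6) for the two adjacent pairs, with $d_0=a_\mu$. The linear terms have a nonnegative sum, so
$$|y_0+y_1|+|y_1+y_2|\le C\mu Y.$$
It follows that $|y_0+y_2|\ge Y$. Applying (6) to the outer pair with $d_0=2a_\mu$ gives
$$\mu^2(1+CY^2)\ge D(2a_\mu)^2+cY^2 .$$
Here $|D(2a_\mu)|=\mu|\cos a_\mu|/\cos(a_\mu/n)\ge\mu(1-C\mu^2)$, so $Y\le C\mu^2$.

Finally, (6) with $d=d_0=g_i$ yields $|D(g_i)|\le\mu(1+C\mu^4)$. Since $D'\le-c$ near $\pi$, we get $g_i\ge a_\mu-C\mu^5$. ∎

**Lemma III.2.** *A node set of coherence at most $\mu$ contains at most $\pi n\mu^3(1+C\mu)+2$ deep nodes. It contains at most two if $n\mu^3\le1$, and none if $n\mu^2(1+125\mu)<1$.*

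*Proof.* The last claim follows from $\tau\ge1/n$. For the others, it suffices by symmetry to count deep nodes inside the unit disc. By (2), these have $y\ge c\mu^{-2}$. Their hyperbolic radii therefore satisfy
$$e^R=n\tau(y)/\tanh y\le E_0:=n\mu^2(1+C\mu).$$
By Lemma II.1 iii), any two of them satisfy $\cosh(\operatorname{dist}/2)\ge1/\mu$. In particular, at most one has $e^R\le3/(2\mu)$. This proves the second claim.

Put $E_j=\mu^jE_0$, and consider the shell $E_{j+1}<e^R\le E_j$. For two nodes in this shell, (3) gives
$$\mu^{-2}-1\le\frac1{4\mu}+\frac{E_j^2\theta^2}{16},\qquad\text{so}\qquad\theta\ge\frac{4\sqrt{1-\mu}}{\mu E_j}.$$
A shell with $\mu E_j>3/2$ thus contains at most $\frac\pi2\mu E_j/\sqrt{1-\mu}$ nodes. All other shells together contain at most one. Summing the geometric series proves the first claim. ∎

These bounds suggest filling the unit circle and adding two rings just deep enough to be compatible with it.

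**Algorithm III.1** (Three circles).

*Input:* The dimension $n$ and a target coherence $\mu$.

*Output:* The nodes of a Vandermonde matrix.

*Procedure:*

1. Take all roots of unity of order dividing $N_0=\lfloor\pi n/a_\mu\rfloor$. If $n\mu^3\le1$, stop.
2. Solve $\tau(y)=\mu^2$ for $y>0$, and define $R$ by $e^R=\coth(y/n)$.
3. Add $L=\max\{0,\lfloor\pi\mu\sinh R/(1+\mu)-\pi\rfloor\}$ equally spaced nodes at each of the heights $\pm y$.

**Theorem III.2.** *For $n\ge n_0$ and $0<\mu\le\mu_0$,*
$$M(n,\mu)=n\Big(1+\mu+\big(\pi+\tfrac{\pi^2}6\big)\mu^3+O(\mu^4)\Big)+O(1),$$
*and Algorithm III.1 attains this expansion. Moreover, if $0<\varepsilon=(N-n)/n\le\mu_0$, then $\varepsilon(1-C\varepsilon)\le\mu^*(n,N)\le\varepsilon$.*

*Proof.* With $s=\pi-a_\mu$, the equation $D(a_\mu)=\mu$ reads
$$\frac\pi{a_\mu}=1+\mu\,\frac s{\sin s}\,\frac{\sin(a_\mu/n)}{a_\mu/n}.\tag{8}$$
It gives $s=\pi\mu(1+O(\mu+n^{-2}))$, and then $\pi/a_\mu=1+\mu+\pi^2\mu^3/6+O(\mu^4+n^{-2})$.

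Order the nodes that are not deep cyclically by position. If there are at least three, the spans of consecutive triples sum to $2\pi n$. By Lemma III.1 ii), their number is at most $\pi n/a_\mu+O(n\mu^5)$. Adding Lemma III.2 gives the upper bound on $M$.

Now consider the output of the algorithm. Pairs of roots of unity have $\lambda\le\mu^2$ by Lemma II.1 iv), or are orthogonal if $N_0=n$. Pairs on different circles have $\lambda\le\tau(y)=\mu^2$ by Lemma II.1 ii).

For pairs on the same ring, $L\ge2$ and $1/\sin(\pi/L)\le L/\pi+1$. So (3) gives $\lambda_\infty(z,w)\le\mu^2/(1+\mu)^2$ on the inner ring. Since $y\ge\mu^{-2}-1$,
$$\lambda_\infty(z^n,w^n)\ge\tanh^22y\ge(1+\mu)^{-2}.$$
Thus $\lambda\le\mu^2$ by Lemma II.1 iii), and the outer ring follows by symmetry.

Because $e^R\ge n\mu^2$, the rings hold at least $\pi n\mu^3(1-\mu)-O(1)$ nodes. If the algorithm stops in step 1, the missing term $\pi n\mu^3$ is $O(1)$. This proves the lower bound on $M$.

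For the last claim, roots of unity give $\mu^*\le\varepsilon$. By the first and last parts of Lemma III.2, the number of deep nodes is always $O(n\mu^2)$. Together with (8), this gives $N\le n(1+\mu+C\mu^2)$ at $\mu=\mu^*$. ∎

For $N=n+r$ with $r=o(n)$, the optimal coherence is therefore asymptotic to $r/n$. This exceeds the Welch bound by a factor $\sqrt r$.

### C. Exact optimality of the two-circle design

Let $N$ be even, $1\le N-n\le n^{2/3}$ and $a=\pi n/N$. Define $t_N$ as the least $t\ge0$ with
$$F(2a,2t)=D(a)^2.$$
We have $F(2a,0)\le D(a)^2$, and (6) gives $F(2a,2t)\ge ct^2$ for small $t$. So $t_N$ exists and is $O(D(a))$. By Lemma II.2, the coherence of $T(N,t_N)$ is
$$\mu_N=D(a)/h(t_N)\le(N-n)/n\le n^{-1/3}.$$

**Lemma III.3.** *Let $\mu=\mu_N$. Any $N$ nodes with coherence at most $\mu$, none of them deep, form a rotation of $T(N,t_N)$.*

*Proof.* Order the nodes cyclically by position. Put $g_j=x_{j+1}-x_j$ and $s_j=g_j+g_{j+1}$, and let $\mathbb E$ denote the average over $j$. Then $\mathbb Eg_j=a$. Also $a\le a_\mu$, because $D(a)\ge\mu$.

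Lemma III.1 ii) gives $s_j\ge2a-C\mu^5$ for every $j$. Since $\mathbb Es_j=2a$ and $N\mu^3\le2$,
$$s_j\le2a+CN\mu^5\le2\pi+O(\mu^2)<7.$$
By Lemma III.1 i), all heights are $O(\mu)$ and all gaps are $\pi+O(\mu)$. Define
$$Q=\mathbb E\big[(g_j-a)^2+(y_j+y_{j+1})^2\big],\qquad W_*=h(t_N)^2,\qquad\Delta=\mathbb E\,h(y_j)^2-W_*.$$

*Adjacent nodes.* Averaging (6) with $d_0=a$ gives
$$D(a)^2+cQ\le\mu^2\,\mathbb E\,h(y_j)h(y_{j+1})\le\mu^2\,\mathbb E\,h(y_j)^2.$$
Since $D(a)^2=\mu^2W_*$, this means
$$cQ\le\mu^2\Delta.\tag{9}$$

*Second neighbours.* Put $\eta_j=(y_j+y_{j+2})/2$, $\delta_j=(y_j-y_{j+2})/2$ and $W_j=h(\eta_j)^2$. Then $\mathbb E\delta_j^2\le Q$ and $\mathbb E(s_j-2a)^2\le4Q$. By Taylor's formula, both $h(y_j)h(y_{j+2})$ and $\frac12\big(h(y_j)^2+h(y_{j+2})^2\big)$ equal $W_j+O(\delta_j^2)$. In particular,
$$\Delta=\mathbb EW_j-W_*+O(Q).\tag{10}$$

The functions $F(d,2\eta)=D(d+2i\eta)D(d-2i\eta)$ and $h(\eta)^2$ are entire, even in $\eta$, and locally bounded uniformly in $n$. Moreover, $h(\eta)^2=1+\frac43(1-n^{-2})\eta^2+O(\eta^4)$. We may therefore use $W=h(\eta)^2$ as an analytic coordinate in place of $\eta^2$. The function
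$$G(d,W)=F(d,2\eta)-\mu^2W$$
is then analytic on a fixed neighbourhood of $(2\pi,1)$. There it has uniformly bounded derivatives of orders one and two, and $\partial_WG\ge c$.

Since $G(2a,W_*)=0$, the implicit function theorem gives a function $\varphi$ on an interval of fixed length around $2a$ with
$$G(d,\varphi(d))=0,\qquad\varphi(2a)=W_*,\qquad|\varphi''|\le C.$$
The coherence constraint for the nodes $j$ and $j+2$ implies $G(s_j,W_j)\le C\delta_j^2$. Hence
$$W_j\le\varphi(s_j)+C\delta_j^2\le W_*+\varphi'(2a)(s_j-2a)+C(s_j-2a)^2+C\delta_j^2.$$
Averaging removes the linear term, and (10) gives $\Delta\le CQ$.

Combined with (9), this yields $Q\le C\mu^2Q$. So $Q=0$, and then $\Delta=0$. Thus all gaps equal $a$, and the heights alternate between $t_N$ and $-t_N$. ∎

The design can therefore be beaten in this range only by using deep nodes. The next theorem shows when that happens.

**Theorem III.3.** *There are absolute constants $n_0$ and $C_*$ such that the following holds for $n\ge n_0$, even $N$ and $r=N-n\ge1$.*

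*i) If $r\le\sqrt n-C_*$, then $\mu^*(n,N)=\mu_{\rm tc}(n,N)=\mu_N$. Up to rotation, $T(N,t_N)$ is the only optimal node set.*

*ii) If $\sqrt n+C_*\le r\le n^{2/3}$, then $\mu^*(n,N)=\mu_{N-2}$. This value is attained by $T(N-2,t_{N-2})\cup\{0,\infty\}$.*

*iii) If $r\ge\sqrt n+C_*$, then $\mu^*(n,N)<\mu_{\rm tc}(n,N)$.*

*Proof.* i) Take $C_*\ge125$ and $\mu=\mu_N\le r/n$. Then
$$n\mu^2(1+125\mu)\le(1-C_*/\sqrt n)^2(1+125/\sqrt n)<1.$$
So there are no deep nodes, and Lemma III.3 applies to every competitor.

ii) Let $\mu=\mu_{N-2}$. By Lemma III.2, a set of $N$ nodes with coherence at most $\mu$ contains $N-2$ nodes that are not deep. By Lemma III.3, these have coherence exactly $\mu$. Hence $\mu^*(n,N)\ge\mu$.

For attainment, note that $\lambda(0,\infty)=0$. With $\rho=e^{-2t/n}$, the largest value of $\lambda$ between $0$ or $\infty$ and a node of height $\pm t$ is
$$\lambda_0(t)=\Big(\sum_{j<n}\rho^{2j}\Big)^{-1}\le\frac{4t/n}{1-e^{-4t}}\le\frac{1+4t}n.\tag{11}$$
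Put $r'=r-2$. Then $t_{N-2}=O(r'/n)$ and $\mu=(r'/n)\big(1-O((r'/n)^2)\big)$. Therefore
$$\frac{\mu^2}{\lambda_0(t_{N-2})}\ge\frac{r'^2}n\Big(1-\frac{Cr'}n\Big).$$
For large $n$, the right side increases in $r'\le n^{2/3}$. If $C_*$ and then $n_0$ are large enough, it exceeds $1$ at $r'=\sqrt n+C_*-2$. So adding $0$ and $\infty$ does not raise the coherence.

iii) First let $r\le n^{2/3}$, and suppose that some $T(N,t)$ has coherence at most $\mu_{N-2}$. Its nodes share one absolute height, and at most two are deep, so none is deep. By Lemma III.3, every subset of $N-2$ nodes then has equally spaced positions. This is impossible, and ii) gives the claim.

Now let $r>n^{2/3}$, so that $D(a)\ge cn^{-1/3}$. Fix any $t\ge0$, and let $\beta$ be the coherence of $T(N,t)$. We first check that $\lambda_0(t)<\beta^2$.

For $t\le1$, we have $\lambda_0(t)\le5/n$ and $\beta^2\ge cn^{-2/3}$. For $t>1$, put $S=n\sinh(2t/n)$. Second neighbours give $\beta^2\ge S^2/(S^2+4\pi^2)$. Since $1-\rho^2\ge2/n$ and $n$ is large,
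$$\beta^{-2}-1\le\frac{16\pi^2\rho^2}{n^2(1-\rho^2)^2}<\frac{\rho^2}{2(1-\rho^2)}\le\lambda_0(t)^{-1}-1.$$

Move the last two nodes to $0$ and $\infty$. Replace the others by $(j(a+\epsilon),(-1)^jt)$ for $0\le j\le N-3$, with $\epsilon>0$ small. By Lemma II.2 and continuity, only index differences $1$ and $2$ can still reach the value $\beta^2$.

At difference $1$, the value of $\lambda$ strictly decreases because $D$ does. At difference $2$, there is nothing to prove unless $F(2a,2t)\ge D(a)^2$. Differentiation shows that $\partial_dF(2a,2t)$ has the sign of $D(4a)-F(2a,2t)$. It therefore suffices to prove $D(4a)<D(a)^2$, that is,
$$\frac{\cos a\,\cos2a}{\cos(a/n)\cos(2a/n)}<D(a).$$

- For $a<\pi/4$, this follows from $n\tan(a/n)\le\tan a$ and $\cos2a<\cos(2a/n)$.
- For $a\in[\pi/4,\pi/2]\cup[3\pi/4,\pi)$, the left side is not positive.
- For $a\in(\pi/2,3\pi/4)$, we have $\cos a\cos2a\le2/(3\sqrt6)<0.28$ and $D(a)\ge(\sin a)/a>0.3$. This suffices for large $n$.

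The new node set has coherence below $\beta$. Since $t$ was arbitrary, iii) follows. ∎

### D. Coherence minimization at high redundancy

For second neighbours in $T(N,t)$, we have $\lambda=|\sum_jw_je^{2ia\omega_j}|^2$ with probability weights $w_j$. The bound $1-\cos s\le s^2/2$ gives $1-\lambda\le4a^2$. A two-circle design of coherence $\mu$ therefore has
$$N\le2\pi n/\sqrt{1-\mu^2}.$$
Spreading the nodes over a two-dimensional region gives far more columns.

**Theorem III.4.** *As $\mu\to1$, uniformly in $n\ge2$,*
$$M(n,\mu)=\Big(\frac{2\pi}{\sqrt3}+o(1)\Big)\frac{n-1}{1-\mu^2}.$$

*Proof.* Put $\delta^2=1-\mu^2$ and fix $H\ge1$. We count nodes separately in the belt $|y|\le H$ and in the two remaining caps.

*Geometry of the belt.* Let $\gamma=\frac14(\log h)''$. This is the variance of the $\omega_j$ under weights proportional to $e^{-2\omega_jy}$. On the belt, $\gamma$ is Lipschitz and lies between two positive constants, with bounds depending only on $H$. With $\zeta=x+iy$, Taylor expansion of Lemma II.1 i) gives
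$$1-\lambda=\gamma(y)|\zeta-\zeta'|^2+O_H(|\zeta-\zeta'|^3).\tag{12}$$

For each $\eta>0$, nodes of the belt at distance at least $\eta$ on the $(x,y)$-cylinder satisfy
$$\lambda\le1-c_{H,\eta}\tag{13}$$
for all $n$. Indeed, $F(d,u)=O_H(d^{-2})$ for $|d|\le\pi n/2$, so only bounded $d$ matter. For bounded $d$, compactness applies: $\lambda<1$ off the diagonal for each $n$, and also for the locally uniform limit $D(w)=(\sin w)/w$.

The weighted area of the belt is
$$\mathcal A=\iint\gamma\,dx\,dy=\pi\big(n\coth2H-\coth(2H/n)\big)=\pi(n-1)+O(n/H).$$

*Packing the belt.* Tile the belt by rectangles with sides between $\eta/2$ and $\eta$. By (12), within a rectangle centred at height $y_0$, the condition $\lambda\le\mu^2$ lies between two Euclidean separation conditions. Both have the form
$$|\zeta-\zeta'|\ge(1+O_H(\eta))\,\delta/\sqrt{\gamma(y_0)}.$$
By the planar packing theorem of Thue and Fejes Tóth [6], the largest $s$-separated subset of such a rectangle $P$ has $(2/\sqrt3+o(1))\operatorname{area}(P)/s^2$ points as $s/\eta\to0$. The hexagonal lattice attains this count. Summing over the rectangles bounds the number of nodes in the belt by
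$$\big(2/\sqrt3+O_H(\eta)+o(1)\big)\mathcal A/\delta^2,\tag{14}$$
where $o(1)$ refers to $\delta\to0$ and is uniform in $n$.

Conversely, shrink each rectangle about its centre by the factor $1-\eta$, and fill it with a hexagonal lattice of the larger of the two separations. Nodes in different rectangles are at least $\eta^2/2$ apart, so (13) gives $\lambda\le\mu^2$ for small $\delta$. This attains a count of the form (14).

*The caps.* The cap $y>H$ is a hyperbolic disc whose radius $R$ satisfies
$$\sinh^2(R/2)=\frac1{e^{4H/n}-1}\le\frac n{4H}.$$
By Lemma II.1 iii), its nodes are at least $2\delta$ apart. Comparing hyperbolic areas bounds their number by
$$\frac{\sinh^2((R+\delta)/2)}{\sinh^2(\delta/2)}=O\Big(\frac n{H\delta^2}+1\Big).$$
The other cap is symmetric. Letting $\delta\to0$, then $\eta\to0$, and then $H\to\infty$ proves the theorem. ∎

## IV. Conclusions

Overlap has a cost in coherence that no choice of complex nodes removes. For $p\mid m$ and $N\ge2m$, the coherence is at least of order $p^{-1/2}$, so estimation and the certificate (1) together reach only $K=O(m^{1/3})$. This limits the coherence certificate and does not exclude recovery guarantees of other kinds.

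For large $n$ and even $N$, the two-circle design of [1] is exactly optimal until the number of excess columns reaches $\sqrt n+O(1)$, and it is never optimal afterwards. At low redundancy, three circles are optimal to third order. At high redundancy, locally hexagonal node sets are asymptotically optimal.

We have not computed the constants $n_0$ and $C_*$. The exact optimum remains undetermined for general odd $N$, inside the transition window, and for $N-n>n^{2/3}$.
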